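# ON THE CLOSEST APPROACH OF THE CONJUGATE-GRADIENT METHOD TO THE TRUNCATED SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forsgren showed that when the eigenvalues of a symmetric positive definite matrix split into large and small ones, the conjugate-gradient method tends to solve for the large ones before it moves along the small ones. We determine how accurately this holds in the worst case, in exact arithmetic and with starting point zero. Let $\lambda_r$ be the least large eigenvalue, let $\eta$ be the norm of the part of the right-hand side that belongs to the small eigenvalues, and let $\rho$ be the ratio of $\eta$ to the norm of the other part. Over positive semidefinite systems of all dimensions, the worst-case distance from the truncated solution to the nearest iterate is
$$\frac{\eta}{\lambda_r}\Big(\frac12\log\frac1\rho-\frac14\log\log\frac1\rho+\frac{5-2\log2}{4}+o(1)\Big),\qquad\rho\to0 .$$
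The upper bound needs no gap in the spectrum, and the matching examples have an arbitrarily wide gap. For $\rho\le1/25$ and given bounds on the number and the condition number of the large eigenvalues, we determine the worst case to within $3\eta/\lambda_r$. For positive definite systems with gap ratio $\epsilon\to0$, the worst-case distance relative to the norm of the solution is $\frac\epsilon2(\log\frac1\epsilon-\log\log\frac1\epsilon)+O(\epsilon)$.

**Key words.** conjugate-gradient method, ill-conditioning, truncated solution, worst-case analysis

**AMS subject classifications.** 65F10, 65F22, 65K05

## 1. Introduction

Consider a system $Hx=b$, where $H$ is a symmetric positive semidefinite $n\times n$ matrix. Started at zero, the conjugate-gradient method [5] takes as its $k$th iterate $x^{(k)}$ the solution of
$$\underset{x\in\mathcal K_k}{\text{minimize}}\quad\tfrac12x^THx-b^Tx,\qquad \mathcal K_k=\operatorname{span}\{b,Hb,\dots,H^{k-1}b\}.\tag{1.1}$$
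We may assume that $H$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_n\ge0$. The first $r$ eigenvalues are called large, where $\lambda_r>0$, and the others small. Subscripts $L$ and $S$ denote the two blocks. The *truncated solution* is
$$\hat x=(H_L^{-1}b_L,\,0).$$
At this point the large part of the problem is solved and the small part is untouched. If $H_S=0$, it is the pseudoinverse solution.

Forsgren [2] studied positive definite systems with $\lambda_{r+1}\le\epsilon\lambda_r$. He compared the iterates with those of a relaxed problem that ignores the small eigenvalues, and described the path as heading for $\hat x$ first. His bound for the large components is of order $\sqrt\epsilon$. His bound for the small components contains a term $k\epsilon$ and the reciprocal of a singular value of a weighted Vandermonde matrix, which can be arbitrarily large for fixed $\epsilon$. This leaves open how close to $\hat x$ the iterates must come.

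We answer this question. Let $\eta=\|b_S\|$ and $\rho=\|b_S\|/\|b_L\|$, and let $\sigma=\sigma(\rho)$ be the positive root of
$$8\sigma\rho^2=e^{5-4\sigma}.\tag{1.2}$$
For $0<\rho\le1/25$, the worst-case distance from $\hat x$ to the nearest iterate, in units of $\eta/\lambda_r$, lies between $\sqrt{\sigma^2-1}$ and $\sqrt{\sigma^2+5}$. With at most $r$ large eigenvalues, it is within $3$ of $r\tanh(\sigma/r)$. The same theorem covers a bound on the condition number of $H_L$. It shows that, if $r$ is unrestricted, a factor of order $\log(1/\rho)$ remains even when the large eigenvalues are of comparable size.

The proofs combine Forsgren's relaxed problem with a sharp analysis of the sum $s_k$ of the reciprocal Ritz values. This sum serves as a regularization parameter in the work of Nemirovskii [15] and Hanke [3]. The closest estimates we know are those of Hucker and Reiß [7] and Hucker, Reiß and Stark [8], who compare the method with gradient flow at time $s_k/2$. For exact data and eigenvalues at least one, that comparison gives an error decay $e^{-s_k/2}$. Lemma 3.2 below gives $e^{-2s_k}$, relative to the initial residual, and our examples show that this exponent is optimal.

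Huang and Jia [6] and Jia [9] relate Krylov methods to truncated singular value decompositions under decay assumptions on the data. For singular systems, see Kaasschieter [10] and Hayami [4]. Lim, Liu and Roosta [13] show that no iterate solves an inconsistent system in the least-squares sense, apart from a trivial case, and they give a modified method that does. We are not aware of earlier matching bounds on the distance from the unmodified iterates to $\hat x$.

Section 2 defines the worst case. Section 3 describes the possible runs of the method on the large block, and Section 4 transfers this description to the full problem. The main results are in Section 5. Section 6 treats steepest descent, and Section 7 gives a summary.

## 2. Background

Arithmetic is exact, norms are Euclidean, and $b_L$ and $b_S$ are nonzero throughout. Let $N\le r$ be the number of iterations that the method needs to solve $H_Lx_L=b_L$. For $k\le N$, every nonzero vector of $\mathcal K_k$ has a nonzero large block. Hence (1.1) has a unique solution for these $k$, even if $H$ is singular. Define
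$$\Delta=\frac{\lambda_r}{\eta}\min_k\|x^{(k)}-\hat x\|,$$
where the minimum is over all $k\ge0$ for which (1.1) has a solution. Let $D(\rho)$ be the supremum of $\Delta$ over all problems with a given $\rho$, with $n$ and $r$ arbitrary. Multiplying $H$ or $b$ by a positive scalar changes neither $\Delta$ nor $\rho$.

A small example shows why the iteration must be allowed to depend on the problem. Let $H=\operatorname{diag}(1,\epsilon)$, with solution $x^*=(\epsilon^{3/2},1)^T$. Then $N=1$ and
$$x^{(1)}=\tfrac{1+\epsilon}{2}\,(\sqrt\epsilon,\,1)^T .$$
The error in the large component is $(1-\epsilon)\sqrt\epsilon/2$, so the order $\sqrt\epsilon$ in [2, Theorem 5.1] is attained. The small component has already moved more than halfway to the solution. Nevertheless, $x^{(0)}$ is within $\epsilon^{3/2}$ of $\hat x$.

Table 1 evaluates the bounds on $D(\rho)$ that we shall prove.

| $\rho$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
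|---|---|---|---|---|
| lower bound | 2.59 | 4.83 | 9.32 | 18.39 |
| upper bound | 3.57 | 5.42 | 9.65 | 18.56 |

Table 1: The bounds of Theorem 5.1 on $D(\rho)$, rounded outwards.

## 3. Properties of the step lengths

In this section the method is applied to $H_Lx_L=b_L$ only. Its residuals $g_j=P_j(H_L)b_L$ are mutually orthogonal, and $g_N=0$. The polynomial $P_j$ has degree $j$, satisfies $P_j(0)=1$, and has its zeros in $[\lambda_r,\lambda_1]$; see [2, Lemma 3.1]. For $0\le j<N$, let
$$m_j^{-2}=\sum_{l=0}^j\|g_l\|^{-2},\qquad R_j=m_j^2\sum_{l=0}^j\frac{P_l}{\|g_l\|^2},\qquad u_j=R_j(H_L)b_L .$$
We also set $m_{-1}=\infty$ and $m_N=0$. Note that $m_0=\|b_L\|$.

The vector $u_j$ is the shortest affine combination of $g_0,\dots,g_j$, so $m_j$ is the residual norm of the minimal-residual method. It is also a positive multiple of the $j$th search direction [5]. Thus the $u_j$ are $H_L$-conjugate. Orthogonality of the residuals gives
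$$u_i^Tu_j=m_{\max(i,j)}^2,\qquad u_j^Tg_k=\begin{cases}m_j^2,&k\le j,\\0,&k>j.\end{cases}\tag{3.1}$$

The step length along $u_j$ is therefore $t_j=m_j^2/(u_j^TH_Lu_j)$. We have $P_{j+1}(\lambda)=P_j(\lambda)-t_j\lambda R_j(\lambda)$, and the error is $e_k=H_L^{-1}g_k=\sum_{j\ge k}t_ju_j$. For $0\le k\le N$, define
$$s_k=\sum_{j<k}t_j,\qquad A_k=e_k^TH_Le_k=\sum_{j\ge k}t_jm_j^2,\qquad B_k=\sum_{j<k}\frac{t_j}{m_j^2},\qquad F_k=\|e_k\|^2 .$$
By (3.1), $F_k=\sum_{i,j\ge k}t_it_jm^2_{\max(i,j)}$. Consequently,
$$F_k-F_{k+1}=t_k(A_k+A_{k+1}),\qquad F_k\ge m_l^2(s_{l+1}-s_k)^2\qquad(k\le l<N).\tag{3.2}$$

The number $s_k=-P_k'(0)$ is the sum of the reciprocal zeros of $P_k$. If $\lambda_r\ge1$, the factored form of $P_k$ shows that
$$0\le P_k(\lambda)\le e^{-s_k\lambda},\qquad 0\le R_j(\lambda)\le1\qquad(0\le\lambda\le1).\tag{3.3}$$

The first lemma describes all runs whose eigenvalues are at least one. Part (a) is a form of the observation of Hestenes and Stiefel [5] that the positive coefficients of the method may be prescribed freely. The recurrence in the proof of part (b) is equivalent to the Gauss–Radau recurrence in Meurant and Tichý [14, Section 3].

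**Lemma 3.1.** *(a) Any numbers $m_0>\dots>m_{N-1}>0$ and $t_0,\dots,t_{N-1}>0$ arise from some positive definite system of order $N$.*

*(b) The restriction of $H_L$ to $\operatorname{span}\{g_0,\dots,g_{N-1}\}$ has all eigenvalues at least one if and only if there are numbers $0=p_0<p_1<\dots<p_N\le\infty$ such that*
$$t_j=\frac1{1+m_j^2p_j}-\frac1{1+m_j^2p_{j+1}},\qquad j=0,\dots,N-1.\tag{3.4}$$

**Proof.** For (a), choose orthogonal vectors $g_j\in\mathbb R^N$ with $\|g_j\|^{-2}=m_j^{-2}-m_{j-1}^{-2}$. Let $u_j=m_j^2\sum_{l\le j}g_l/\|g_l\|^2$, let $b_L=g_0$, and define
$$H_L^{-1}=\sum_jt_jm_j^{-2}u_ju_j^T.\tag{3.5}$$
By (3.1), $H_L^{-1}g_k=\sum_{j\ge k}t_ju_j$, so that $g_{k+1}=g_k-t_kH_Lu_k$, with $g_N=0$. By induction, $g_0,\dots,g_{k-1}$ span the $k$th Krylov subspace, and $g_k$ is the residual of a point in that subspace. Since $g_k$ is orthogonal to the subspace, it is the conjugate-gradient residual. A rotation makes $H_L$ diagonal.

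For (b), conjugacy shows that (3.5) holds on the invariant subspace in question. For $z$ in this subspace, use the coordinates $y_j=u_j^Tz/m_j^2$, and let $y_{-1}=0$. Then $y_j-y_{j-1}=g_j^Tz/\|g_j\|^2$, and
$$z^T(I-H_L^{-1})z=\sum_{j=0}^{N-1}\Big(\|g_j\|^2(y_j-y_{j-1})^2-t_jm_j^2y_j^2\Big).\tag{3.6}$$
With $c_{-1}^{-1}=0$, define
$$c_j=\big(c_{j-1}^{-1}+\|g_j\|^{-2}\big)^{-1}-t_jm_j^2 .$$
As long as $c_0,\dots,c_{j-1}$ are positive, successive minimization over $y_0,\dots,y_{j-1}$ reduces the sum of the terms $0,\dots,j$ in (3.6) to $c_jy_j^2$. If the first nonpositive $c_j$ has $j<N-1$, then the choice $y_j=\dots=y_{N-1}=1$ makes (3.6) negative.

Hence (3.6) is nonnegative for all $z$ exactly when $c_0,\dots,c_{N-2}>0$ and $c_{N-1}\ge0$. The substitution $c_j^{-1}=m_j^{-2}+p_{j+1}$ turns the recurrence into (3.4). Since $t_j>0$, it turns the sign conditions into $0=p_0<\dots<p_N\le\infty$. ∎

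When $\lambda_r\ge1$, we write $w_j=1/(1+m_j^2p_j)$. By (3.4), $0<t_j\le w_j\le1$.

**Lemma 3.2.** *Assume that $\lambda_r\ge1$, and let $0\le k\le N$.*

*(a) For $0\le l<k$,*
$$s_k-s_l\le1+\sum_{j=l+1}^{k-1}\tanh\Big(\frac12\log\frac{m_{j-1}}{m_j}\Big).$$

*(b) If $s_k\ge\frac12$, then $m_0^2p_k\ge e^{4s_k-2}$.*

*(c) If $\mu>0$ and $m_k\le\mu\le m_{k-1}$, then $A_k+\mu^4B_k\le\mu^2$. In particular, $F_k\le A_k\le m_k^2$ and $B_k\le m_{k-1}^{-2}$.*

*(d) If $k<N$, then $p_kF_k\le\frac14$. If also $w_k\ge\frac12$, then $p_kF_k\le w_k(1-w_k)$. For every $k$, $F_kB_k\le\frac14$.*

**Proof.** Summing (3.4) and regrouping gives
$$s_k-s_l\le1+\sum_{j=l+1}^{k-1}\Big(\frac1{1+m_j^2p_j}-\frac1{1+m_{j-1}^2p_j}\Big).$$
As a function of $p_j$, the $j$th term is largest at $p_j=1/(m_{j-1}m_j)$, where it equals $(m_{j-1}-m_j)/(m_{j-1}+m_j)$. This proves (a).

Let $m(p)=m_j$ for $p_j\le p<p_{j+1}$. By (3.4),
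$$s_k=\int_0^{p_k}\frac{m(p)^2\,dp}{(1+m(p)^2p)^2},\qquad A_k=\int_{p_k}^{p_N}\frac{dp}{(p+m(p)^{-2})^2},\qquad B_k=\int_0^{p_k}\frac{dp}{(1+m(p)^2p)^2}.$$
The first integrand never exceeds $1/(4p)$. On $[0,m_0^{-2}]$ it is at most $m_0^2/(1+m_0^2p)^2$, whose integral over that interval is $\frac12$. Thus $s_k\ge\frac12$ implies $p_k\ge m_0^{-2}$ and $s_k\le\frac12+\frac14\log(m_0^2p_k)$, which is (b).

Replacing $m(p)$ by $\mu$ in the other two integrals gives
$$\frac{A_k}{\mu^2}\le\frac1{1+\mu^2p_k},\qquad\mu^2B_k\le1-\frac1{1+\mu^2p_k}.\tag{3.7}$$
Adding these proves (c), where $F_k\le A_k$ follows from $\lambda_r\ge1$.

For (d), let $k<N$ and $h=t_km_k^2=A_k-A_{k+1}$. The Cauchy–Schwarz inequality gives
$$(m_k^{-2}+p_k)A_k^2=\frac{(A_{k+1}+h)^2}{c_k+h}\le\frac{A_{k+1}^2}{c_k}+h=(m_k^{-2}+p_{k+1})A_{k+1}^2+h,$$
where terms containing the factor $A_N^2$ are read as zero. By (3.2), $F_k-F_{k+1}=m_k^{-2}(A_k^2-A_{k+1}^2)$. Therefore
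$$F_k-F_{k+1}\le(A_k-p_kA_k^2)-(A_{k+1}-p_{k+1}A_{k+1}^2).$$
Summation yields $p_kF_k\le p_kA_k(1-p_kA_k)$. Moreover, (3.7) with $\mu=m_k$ gives $p_kA_k\le1-w_k$. The first two claims of (d) follow. The last follows from $B_k\le p_k$ and $F_N=0$. ∎

The inequality $A_k\le m_k^2$ is known from [14, Theorem 1]. The right-hand side in (a) is the magnitude of the set $\{\log m_l,\dots,\log m_{k-1}\}$, as computed by Leinster and Willerton [12].

## 4. A comparison with the relaxed problem

Throughout this section, $\lambda_r\ge1\ge\lambda_{r+1}$. Following [2, Section 4], we apply the polynomials of the large block to the whole problem, and define
$$\bar x^{(k)}=\sum_{j<k}t_jR_j(H)b,\qquad k=0,\dots,N.$$
Then $b-H\bar x^{(k)}=P_k(H)b$ and $\bar x^{(k)}_L=\hat x_L-e_k$. Since $\lambda\sum_{j<k}t_jR_j(\lambda)=1-P_k(\lambda)$, (3.3) gives
$$s_k-\tfrac12\lambda s_k^2\le\sum_{j<k}t_jR_j(\lambda)\le s_k\qquad(0\le\lambda\le1).\tag{4.1}$$
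Let $\beta_k=\eta^2B_k$. This quantity takes the place of the Vandermonde term of [2, Theorem 5.2].

**Lemma 4.1.** *For $0\le k\le N$,*
$$\Big|\,\|x_L^{(k)}-\hat x_L\|-\sqrt{F_k}\,\Big|\le\eta\sqrt{\beta_k},\qquad\|x_L^{(k)}-\hat x_L\|^2\le A_k+\eta^2\beta_k,$$
*and $|x_i^{(k)}|\le(s_k+\beta_k)|b_i|$ for $i>r$.*

**Proof.** Write $d=x^{(k)}-\bar x^{(k)}=\sum_{j<k}a_jR_j(H)b$, and let $\alpha=\sum_j|a_j|$. By (3.3), $|d_i|\le\alpha|b_i|$ for $i>r$. Optimality in the two problems gives $d^T(b-Hx^{(k)})=0$ and $d_L^Tg_k=0$. Hence
$$d_L^TH_Ld_L\le d^THd=\sum_{i>r}d_iP_k(\lambda_i)b_i\le\eta^2\alpha.\tag{4.2}$$
By the Cauchy–Schwarz inequality and conjugacy,
$$\alpha^2\le B_k\sum_{j<k}a_j^2\frac{m_j^2}{t_j}=B_k\,d_L^TH_Ld_L\le\beta_k\alpha.$$
Thus $\alpha\le\beta_k$ and $\|d_L\|^2\le d_L^TH_Ld_L\le\eta^2\beta_k$. The first two claims follow from $x_L^{(k)}-\hat x_L=d_L-e_k$ and $d_L^TH_Le_k=0$. The last follows from (4.1). ∎

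The next two lemmas put this comparison in the forms needed for upper and lower bounds.

**Lemma 4.2.** *Let $\mu\ge\eta$, and let $k$ be the least index with $m_k\le\mu$. Then*
$$\|x^{(k)}-\hat x\|^2\le\mu^2+\eta^2(s_k+1)^2 .$$

**Proof.** Lemma 3.2(c) gives $A_k+\eta^2\beta_k\le\mu^2$ and $\beta_k\le1$. Now apply Lemma 4.1. ∎

**Lemma 4.3.** *Assume that there is a single small eigenvalue $\lambda_n=\delta\in[0,1)$, with $b_n=\eta$. Let $\nu=m_{N-1}/\eta$ and $z_k=s_N-s_k$. Suppose that $\theta\ge0$ satisfies*
$$\theta^2\le\nu^2z_k^2-2z_k+s_k^2,\qquad k=0,\dots,N.$$
*Then every iterate satisfies $\|x^{(k)}-\hat x\|\ge\eta\min\{\theta-\frac12\delta s_N^2,\ 1/\delta\}$, where $1/0=\infty$.*

**Proof.** Let $k\le N$. By (3.2), $\sqrt{F_k}\ge\eta\nu z_k$, and by Lemma 3.2(c), $\beta_k\le\nu^{-2}$. Lemma 4.1 therefore gives
$$\|x_L^{(k)}-\hat x_L\|^2/\eta^2\ge\max\{\nu z_k-1/\nu,\,0\}^2\ge\nu^2z_k^2-2z_k .$$
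Since $P_k(\delta)>0$, the equality in (4.2) shows that $d_n\ge0$. By (4.1), $x_n^{(k)}/\eta\ge s_k-\frac12\delta s_N^2$. The triangle inequality now gives $\|x^{(k)}-\hat x\|/\eta\ge\theta-\frac12\delta s_N^2$.

Let $k>N$. If $\delta>0$, then $x^{(k)}$ is the exact solution, whose last component is $\eta/\delta$. If $\delta=0$, then $\mathcal K_k$ contains the last unit vector, so (1.1) is unbounded and there is no iterate. ∎

## 5. A characterization of the worst case

Recall that $\sigma$ is defined by (1.2). Since $17e^{7/2}<625$, the condition $\rho\le1/25$ implies $\sigma>17/8$.

**Theorem 5.1.** *For $0<\rho\le1/25$,*
$$\sigma^2-1\le D(\rho)^2\le\sigma^2+5 .$$
*The upper bound is met by an iterate with $k\le N$. The lower bound remains valid if the supremum is restricted to problems with $H_S=0$. It also remains valid for positive definite problems with $\lambda_{r+1}\le\epsilon\lambda_r$, for any fixed $\epsilon>0$.*

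**Proof.** *The lower bound.* Let $\eta=\rho$ and $\Pi=e^{4\sigma-5}=1/(8\sigma\rho^2)>1$. For an integer $M\ge1$, let $q=\Pi^{-1/(2M+1)}$ and $N=M+2$. Choose
$$m_j=q^j\quad(0\le j\le M),\qquad m_{M+1}^2=\frac1{3\Pi},$$
$$p_0=0,\qquad p_j=q^{1-2j}\quad(1\le j\le M+1),\qquad p_N=\infty .$$
The $m_j$ decrease and the $p_j$ increase. Formula (3.4) gives
$$t_0=\frac1{1+q},\qquad t_1=\dots=t_M=\frac{1-q}{1+q},\qquad t_{M+1}=\frac34 .$$
By Lemma 3.1, these data come from a system of order $r=N$ with $\lambda_r\ge1$ and $\|b_L\|=1$. As $M\to\infty$,
$$s_N\to\tfrac12+\tfrac14\log\Pi+\tfrac34=\sigma .$$

Append one eigenvalue $\delta$ with $b_n=\rho$. In Lemma 4.3 we have $\nu^2=8\sigma/3$, and each $z_k$ is either zero or at least $\frac34$. Hence $\nu^2z_k^2\ge2\sigma z_k$, and
$$\nu^2z_k^2-2z_k+s_k^2\ge s_N^2+z_k^2-2z_k(1+s_N-\sigma)\ge s_N^2-(1+s_N-\sigma)^2 .$$
The right-hand side tends to $\sigma^2-1$. Taking $\delta=0$, or letting $\delta\downarrow0$, and then letting $M\to\infty$ proves all the lower bounds.

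*The upper bound.* Scale so that $\lambda_r=1$ and $m_0=1$. Then $\eta=\rho$. Call an index $l\le N$ *acceptable* if
$$F_l/\eta^2+s_l^2\le\sigma^2+1 .$$
Let $y_l=\sigma-s_l$ and $f_l=F_l/(2\sigma\eta^2)$. Since $2\sigma y_l+s_l^2=\sigma^2+y_l^2$, the index $l$ is acceptable whenever $f_l\le y_l\le1$.

For $l<N$ with $s_l\ge\frac12$, let $\psi_l=1/(8\sigma\eta^2p_l)$. Parts (b) and (d) of Lemma 3.2, together with (1.2), give
$$f_l\le\psi_l\le e^{4y_l-3},\qquad\text{and}\qquad f_l\le4w_l(1-w_l)\psi_l\quad\text{if }w_l\ge\tfrac12 .\tag{5.1}$$

Let $k$ be the first index with $y_k<\frac58$, and let $k=N$ if there is none. Then $k\ge1$. We claim that $k$ or $k-1$ is acceptable.

This is clear if $k=N$ and $y_N\ge0$, so exclude that situation. Then $y_k<\frac58$, and $y_k\ge0$ implies $k<N$. Moreover, $s_{k-1}\ge s_k-1>\sigma-\frac{13}8>\frac12$. Write $j=k-1$ and $w=w_j$. If $y_k<\frac18$, then $w\ge t_j=y_j-y_k>\frac12$. There are three cases.

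*Case 1: $y_k\ge\frac18$.* The inequality $e^{4y-3}\le y$ holds at $y=\frac18$ and $y=\frac58$, and hence between them by convexity. By (5.1), $f_k\le y_k$, so $k$ is acceptable.

*Case 2: $y_k<\frac18$ and $y_j\le w$.* Now $\frac58\le y_j\le w\le1$, and (5.1) gives
$$f_j\le4y_j(1-y_j)e^{4y_j-3}\le y_j .$$
The last step is $ze^{1-z}\le1$ with $z=4(1-y_j)$. Thus $j$ is acceptable.

*Case 3: $y_k<\frac18$ and $y_j>w$.* Let $w'=w-t_j=1/(1+m_j^2p_k)$. Then $0\le w'<y_k<\frac18$, so $k<N$. Also, $y_j-w=y_k-w'<\frac18$. Since $(1-w)/w\le e^{2-4w}$ for $\frac12\le w\le1$,
$$f_k\le\psi_j\frac{p_j}{p_k}=\psi_j\,\frac{1-w}{w}\,\frac{w'}{1-w'}\le e^{4(y_j-w)-1}\frac{w'}{1-w'}\le\frac87e^{-1/2}y_k\le y_k .$$
Thus $k$ is acceptable, and the claim is proved.

Let $l\le k$ be the first acceptable index. If $l\ge1$, then $l-1$ is not acceptable and $s_{l-1}\le\sigma-\frac58$. Hence
$$m_{l-1}^2\ge F_{l-1}>\eta^2\big(\sigma^2+1-(\sigma-\tfrac58)^2\big)>\tfrac54\sigma\eta^2 .$$
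By Lemma 3.2(c), $\beta_l\le4/(5\sigma)$. This is also true for $l=0$, as $\beta_0=0$. Lemma 4.1 now gives
$$\frac{\|x^{(l)}-\hat x\|^2}{\eta^2}\le\Big(\frac{F_l}{\eta^2}+s_l^2\Big)+2\sqrt{F_lB_l}+\beta_l+2s_l\beta_l+\beta_l^2 .$$
The bracket is at most $\sigma^2+1$, and the next term is at most $1$ by Lemma 3.2(d). Since $\sigma>17/8$ and $s_l\le\sqrt{\sigma^2+1}$, the last three terms are at most $0.4$, $1.8$ and $0.2$. The sum is less than $\sigma^2+5$. ∎

In particular, $D(\rho)=\sigma+O(1/\sigma)$. Taking logarithms in (1.2) gives
$$D(\rho)=\frac12\log\frac1\rho-\frac14\log\log\frac1\rho+\frac{5-2\log2}{4}+o(1),\qquad\rho\to0,\tag{5.2}$$
and $\sigma$ has the same expansion.

The examples above use many large eigenvalues, with no restriction on their spread. For an integer $r\ge1$ and $1<\kappa\le\infty$, let $D(\rho,r,\kappa)$ be the supremum of $\Delta$ over problems with ratio $\rho$, at most $r$ large eigenvalues, and $\operatorname{cond}(H_L)\le\kappa$.

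**Theorem 5.2.** *Let $0<\rho\le1/25$, and define*
$$\gamma=\max\Big\{\frac\sigma r,\ \operatorname{artanh}\frac1{\sqrt\kappa}\Big\},\qquad\Phi=\sigma\,\frac{\tanh\gamma}{\gamma}.$$
*Then*
$$\Phi-3\le D(\rho,r,\kappa)\le\Phi+3 .$$
*More precisely, for each $\delta\in[0,\sigma^{-2}]$ the class contains a problem with large eigenvalues at least one, $\|b_L\|=1$, and the single small eigenvalue $\delta$, all of whose iterates are at distance at least $\rho(\Phi-3)$ from $\hat x$.*

**Proof.** *The lower bound.* Let $q=e^{-2\gamma}$, let $t=\tanh\gamma=(1-q)/(1+q)$, and let $N=\lceil(\sigma-\frac54)/\gamma\rceil$. Then $1\le N\le r$. Apply Lemma 3.1(a) with $m_j=q^j$ and $t_j=t$.

By (3.5) and (3.1), $H_L^{-1}$ has the same eigenvalues as $t\,(q^{|i-j|})_{i,j}$. The matrix $(q^{|i-j|})$ is the Toeplitz matrix of Kac, Murdock and Szegő [11]. Its symbol $(1-q^2)/|1-qe^{i\phi}|^2$ takes values in $[t,1/t]$. The eigenvalues of $H_L$ therefore lie in $[1,t^{-2}]$, and $t^{-2}\le\kappa$.

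Append the eigenvalue $\delta$ with $b_n=\rho$. We may assume that $\Phi>3$. From $(N-1)\gamma<\sigma-\frac54\le N\gamma$ and $t\le\min\{\gamma,1\}$ we obtain
$$1<\Phi-\tfrac54\le s_N=Nt\le\sigma,\qquad\nu^2=\frac{q^{2(N-1)}}{\rho^2}\ge8\sigma .$$
For every real $z$,
$$\nu^2z^2-2z+(s_N-z)^2\ge s_N^2-\frac{(1+s_N)^2}{1+8\sigma}\ge s_N^2-\frac{1+s_N}4\ge\Big(s_N-\frac12\Big)^2 .$$
Lemma 4.3 applies with $\theta=s_N-\frac12$. Since $\delta s_N^2\le1$ and $1/\delta\ge\sigma^2$, every iterate is at distance at least $\rho(s_N-1)\ge\rho(\Phi-3)$ from $\hat x$.

*The upper bound.* Scale so that the least large eigenvalue is one and $m_0=1$. Let $\mu^2=\rho^2(1+\Phi)$, and let $k$ be as in Lemma 4.2. We show that $s_k\le\Phi+1.1$.

This is clear if $k\le1$. Otherwise, let $h=k-1$ and $\ell=\sigma+\frac14\log(\sigma/\Phi)$, so that $\ell\ge\sigma$. Since $m_h>\mu$ and $32<e^5$,
$$\frac12\log\frac2{m_h}\le\frac14\log\frac{32\,\sigma e^{4\sigma-5}}{1+\Phi}\le\ell .\tag{5.3}$$
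Lemma 3.2(a) and the concavity of $\tanh$ on $[0,\infty)$ give $s_k\le1+h\tanh(\ell/h)$.

The Chebyshev bound for the minimal residual is $m_h\le2\exp(-2h\operatorname{artanh}\kappa^{-1/2})$. With (5.3), it gives $\ell/h\ge\operatorname{artanh}\kappa^{-1/2}$. Since also $\ell/h\ge\sigma/r$, we have $\ell/h\ge\gamma$. As $(\tanh x)/x$ is decreasing,
$$s_k\le1+\ell\,\frac{\tanh\gamma}\gamma=1+\Phi+\frac{\Phi}{4\sigma}\log\frac\sigma\Phi\le1+\Phi+\frac1{4e}<\Phi+1.1 .$$
Lemma 4.2 now gives $\Delta^2\le1+\Phi+(\Phi+2.1)^2\le(\Phi+3)^2$. ∎

For $\kappa=\infty$ we have $\Phi=r\tanh(\sigma/r)$. The worst case thus grows like $r$ while $r$ is small compared with $\log(1/\rho)$, and then levels off. For fixed $\kappa>1$ and $r$ large enough, $\Phi$ is a fixed positive multiple of $\sigma$.

We finally return to the setting of [2], in which only the gap is prescribed.

**Theorem 5.3.** *Let $G(\epsilon)$ be the supremum of $\min_k\|x^{(k)}-\hat x\|/\|x^*\|$ over all positive definite problems with $\lambda_{r+1}\le\epsilon\lambda_r$, where $x^*=H^{-1}b$. Let*
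$$\tau=\tfrac12\Big(\log\frac1\epsilon-\log\log\frac1\epsilon\Big).$$
*Then $G(\epsilon)\le\epsilon(\tau+5)$ for $0<\epsilon\le1/e$, and $G(\epsilon)=\epsilon\tau+O(\epsilon)$ as $\epsilon\to0$.*

**Proof.** Let $T=\log(1/\epsilon)\ge1$, so that $\tau\ge T/4$. Scale so that $\lambda_r=1$ and $\|x^*\|=1$. Let $a=\|x_L^*\|=\sqrt{F_0}$. Then $\eta\le\epsilon\sqrt{1-a^2}$. Take $\mu=\epsilon\sqrt T$, and let $k$ be as in Lemma 4.2.

Let $l$ be the least index with $m_l\le a$. Then $s_l\le1$, since for $l\ge1$ (3.2) gives $a\ge m_{l-1}s_l$. If $k>l$, Lemma 3.2(a) gives $s_k-s_l\le1+\frac12\log(a/\mu)$. Using $\log y\le y/2$, we find
$$\tfrac12\log(a/\mu)=\tau+\tfrac14\log(a^2T)\le\tau\big(1+\tfrac12a^2\big).$$
Thus $s_k\le2+\tau(1+\frac12a^2)$, whether or not $k>l$. Since $\sqrt{1-a^2}\,(1+\frac12a^2)\le1$, it follows that $\eta(s_k+1)\le\epsilon(\tau+3)$. By Lemma 4.2,
$$\|x^{(k)}-\hat x\|^2\le\epsilon^2\big(4\tau+(\tau+3)^2\big)\le\epsilon^2(\tau+5)^2 .$$

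For the lower bound, let $\rho=\epsilon\sqrt T$. By the expansion (5.2), $\sigma(\rho)=\tau+O(1)$. For small $\epsilon$ we have $\rho\le1/25$ and $\epsilon\le\sigma^{-2}$. Use the example of Theorem 5.2 with $\delta=\epsilon$, $\kappa=\infty$, and $r$ so large that $\Phi\ge\sigma-1$. It has $\|x_L^*\|\le1$ and $x_n^*=\sqrt T$. Hence
$$G(\epsilon)\ge\frac{\epsilon\sqrt T\,(\sigma-4)}{\sqrt{T+1}}=\epsilon\tau+O(\epsilon).\qquad∎$$

## 6. A comparison with the steepest-descent method

With two large eigenvalues and $\rho\le1/25$, Theorem 5.2 gives $\Delta\le5$. For steepest descent, two large eigenvalues already force a logarithm. Its coefficient is at least twice the one in (5.2).

**Proposition 6.1.** *Let $0<\rho\le1$, and let $\theta>0$ solve $\sqrt2\,\rho\,\theta e^\theta=1$, so that $\theta\sim\log(1/\rho)$ as $\rho\to0$. Define $\Delta$ using the iterates of steepest descent with exact linesearch, started at zero. Then the supremum of $\Delta$ over positive definite problems with $n=3$, $r=2$ and ratio $\rho$ is at least $\theta$.*

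**Proof.** Take $H=\operatorname{diag}(\kappa,1,\delta)$ and $b=(2^{-1/2},2^{-1/2},\rho)^T$, with $0<\delta<1<\kappa$. The residuals satisfy $g_{j+1}=(I-H/\zeta_j)g_j$, where $\zeta_j$ is the Rayleigh quotient of $g_j$. Let
$$v_j=\frac{\|(H-\zeta_jI)g_j\|}{\|g_j\|}=\zeta_j\frac{\|g_{j+1}\|}{\|g_j\|}.$$
As observed by Akaike [1], $v_j$ is nondecreasing. Indeed, $g_j^Tg_{j+1}=0$ gives
$$\zeta_j\|g_{j+1}\|^2=-g_j^T(H-\zeta_{j+1}I)g_{j+1}\le v_{j+1}\|g_j\|\,\|g_{j+1}\| .$$
Moreover, $v_0^2\ge(\kappa-1)^2/8$ and $v_j^2\le\kappa\zeta_j$. Hence $1/\zeta_j\le\omega$ for all $j$, where $\omega=8\kappa/(\kappa-1)^2$. Take $\kappa$ so large that $\omega<1$.

Consider an iterate $k$, and let $s=\sum_{j<k}1/\zeta_j$. If $s\le(1-\omega)\theta$, the error in the second component is
$$2^{-1/2}\prod_{j<k}(1-1/\zeta_j)\ge2^{-1/2}e^{-s/(1-\omega)}\ge\rho\theta .$$
Otherwise, the third component of the iterate is
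$$\frac\rho\delta\Big(1-\prod_{j<k}(1-\delta/\zeta_j)\Big)\ge\frac\rho\delta\Big(1-e^{-\delta(1-\omega)\theta}\Big).$$
This bound is independent of $k$, and tends to $\rho\theta$ as $\kappa\to\infty$ and $\delta\to0$. ∎

## 7. Summary and discussion

We have determined how closely the conjugate-gradient iterates must approach the truncated solution. In units of $\eta/\lambda_r$, the worst case is known up to a term that vanishes as $\rho\to0$. Under bounds on the number and the spread of the large eigenvalues, it is known to within $3$ for $\rho\le1/25$.

For Forsgren's positive definite setting with $\epsilon\le1/e$, some iterate with $k\le N$ is always within $\epsilon(\tau+5)\|x^*\|$ of the truncated solution. This holds without the hypothesis $\epsilon N\le1$ and without a Vandermonde factor. Neither of the two terms of $\tau$ can be improved. When $H_S=0$, Theorems 5.1 and 5.2 give the worst-case distance from the pseudoinverse solution of an inconsistent system to the nearest iterate.

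The results concern exact arithmetic, and the indices chosen in the proofs depend on the relaxed problem. It remains open whether a stopping rule that uses only computed quantities, together with $\eta$ and $\lambda_r$, can attain the constant term in (5.2).
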